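# Confidence Widths in Linear Bandits with Offline Data via a Sharp Extension of the Kiefer–Wolfowitz Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exploration step of phased elimination in linear bandits with offline data. Vijayan et al. (2026) explore with the *extended D-optimal design*, which maximizes the determinant of the pooled offline and online Gram matrix. The length of a phase, however, is governed by the largest prediction variance over the arms. Without offline data, the Kiefer–Wolfowitz theorem says that these two objectives have the same optimizers. With offline data they do not, and we determine exactly how far apart they can be.

We show that the best achievable variance is always at least $3/4$ of that of the extended D-optimal design. If the offline samples come from the same arms and form a fraction $\alpha$ of all samples, the worst-case ratio is exactly

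$$\rho(\alpha)=\max_{1\le z\le\sqrt2}\ \frac{z^2-z^4/4}{1+\frac{\alpha}{1-\alpha}(z-1)^2},$$

which decreases from $1$ to $3/4$. For every $\alpha$, no other function of the Gram matrices has a better guarantee than the determinant. Finally, we find exactly how much extra data compensates for the loss. Doubling the offline data always suffices, whereas no constant multiple of the online budget does.

## 1 Introduction

Experimental design is a standard exploration tool in linear bandits. In each phase, an elimination algorithm must estimate the rewards of all surviving arms to a common accuracy. It therefore wants a *G-optimal* design, one that minimizes the largest prediction variance. One usually computes a *D-optimal* design instead, by maximizing the log-determinant of the Gram matrix. This objective is smooth and well suited to Frank–Wolfe methods, and by the theorem of Kiefer and Wolfowitz (1960) the substitution loses nothing.

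We consider a learner that also holds offline data. The Offline-Online Phased Elimination (OOPE) algorithm of Vijayan et al. (2026) makes the same substitution, with the offline Gram matrix added inside the determinant. Those authors note that the Kiefer–Wolfowitz identity no longer holds, and they replace it by an upper bound in terms of an effective dimension $d_{\rm eff}$. An upper bound does not say whether a different design would have been much better. This raises two questions:

> *How much does the extended D-optimal design lose against the best design?*
>
> *Would another function of the Gram matrix be a better objective than the determinant?*

There is a loss already in the plane. Take the arms $(12,5)$, $(12,-5)$ and $(13,0)$, a unit online budget, and offline Gram matrix $\mathrm{diag}(0,119)$. The determinant is maximized by splitting the budget equally between the first two arms, which gives every arm variance $169/144\approx1.17$. Spending the whole budget on the third arm lowers the largest variance to $144/169+25/119\approx1.06$.

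**Current work:** We study the *efficiency* of a design, defined as the best possible maximum variance divided by the design's own. The extended D-optimal design is an equilibrium: it samples only arms whose variance is largest. As in the example, it can neglect an arm that would be more informative about the others. We bound the cost of this behaviour by the method used for the price of anarchy in routing games.

**Contributions:**

- We prove that the extended D-optimal design has efficiency at least $3/4$ for every dimension, arm set and offline dataset. We give sharp refinements in terms of the design's own width and of $\alpha$ (Theorem 4.2 and Proposition 4.3).
- We prove that the determinant is an optimal objective. For every $\alpha$, no upper semicontinuous function of the Gram matrices guarantees more than $\rho(\alpha)$ (Theorem 4.4).
- We find the exact trade-off between the extra offline data and the extra online budget that compensate for the loss (Theorem 5.1).
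- We extend the comparison to adaptive procedures, Frank–Wolfe iterates and integer designs (Propositions 5.2 and 5.3).

The proofs address two technical issues.

(a) *The matrices do not commute.* There are three Gram matrices: offline, D-optimal and competing. We average the competitor's variances under the D-optimal design itself. The competitor then enters the bound only through its diagonal in a suitable basis.

(b) *An arbitrary objective has no usable optimality conditions.* We first let the objective choose its preferred Gram matrix over a whole ball of arms. We then select arms within the ball so that this choice stays available and becomes inefficient.

**Organization of the paper.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 contains the efficiency bounds and the matching lower bound. Section 5 gives consequences for exploration. All proofs are in the Appendix.

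## 2 Related Work

**Bandits with Offline Data.** Shivaswamy and Joachims (2012) and Cheung and Lyu (2024) study multi-armed bandits. In the linear case, Vijayan et al. (2026) introduced OOPE, and Chandak et al. (2026a) analyze an algorithm based on LinUCB. Chandak et al. (2026b) improve the regret under partial coverage by minimizing a Gaussian-width confidence radius in each phase. These works concern regret rates. We study the quality of the design on each instance and do not claim a new rate.

**Optimal Design with Prior Information.** Designs that augment earlier observations were studied by Covey-Crump and Silvey (1970). The same optimization is known as Bayesian D-optimality (Chaloner and Verdinelli, 1995). General equivalence theory (Kiefer, 1974) characterizes its maximizer by a first-order condition, but this condition no longer implies G-optimality. Kleywegt et al. (2026) treat spectral criteria with prior information when the design vectors range over a ball.

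The closest results to ours are those of Camilleri et al. (2021), for ridge regularization, and Lemma 4.4 of Vijayan et al. (2026). Both bound the maximum variance of the D-optimal design from above by an effective dimension. We know of no earlier sharp comparison with the best design.

**Price of Anarchy.** Roughgarden and Tardos (2002) proved that selfish routing with affine latencies costs at most $4/3$ of the optimum. They also proved a bicriteria bound, which suggested our Theorem 5.1. From this literature, in particular Correa et al. (2008), we borrow the method of combining an equilibrium condition with a pointwise inequality. The routing theorems do not apply directly, since our objective is a maximum of entries of a matrix inverse.

## 3 Preliminaries and Problem Formulation

Pulling arm $a\in\mathbb R^d$ returns $\langle a,\theta\rangle$ plus independent noise of mean zero and unit variance. The learner holds $T_{\rm off}$ samples from a fixed design $\pi_{\rm off}$, with Gram matrix

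$$V=T_{\rm off}\sum_a\pi_{\rm off}(a)aa^\top .$$

It allocates an online budget $T>0$ over a finite set $\mathcal B$ of live arms. The offline arms need not be live. We write $\alpha=T_{\rm off}/(T+T_{\rm off})$. Budgets and allocations are real numbers unless stated otherwise.

**Assumption 3.1.** *The set $\mathcal B$ contains a nonzero arm, and $\mathrm{range}(V)+\mathrm{span}(\mathcal B)=\mathbb R^d$.*

The second condition can always be met by restricting to that subspace.

**Notation:** We write $\|a\|_H^2=a^\top Ha$. For a design $\pi\in\Delta(\mathcal B)$, let

$$X_\pi=T\sum_a\pi(a)aa^\top,\qquad M_\pi=V+X_\pi .$$

The least-squares estimate of the reward of $a$ has variance $\|a\|^2_{M_\pi^{-1}}$. The *width* and the *average width* of $\pi$ are

$$w(\pi)=T\max_{a\in\mathcal B}\|a\|^2_{M_\pi^{-1}},\qquad u(\pi)=\mathrm{Tr}(M_\pi^{-1}X_\pi),$$

with $w(\pi)=\infty$ if $M_\pi$ is singular. These depend on $T$ and $T_{\rm off}$ only through $\alpha$. An average is at most a maximum, so whenever $M_\pi\succ0$,

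$$\mathrm{Tr}(M_\pi^{-1}X_\sigma)\le w(\pi)\quad\text{for all }\sigma\in\Delta(\mathcal B). \tag{1}$$

**Optimal Design Background:** An extended D-optimal design $\pi_D$ maximizes $\log\det M_\pi$. The optimal matrix is unique by strict concavity, so $w_D=w(\pi_D)$ is well defined. The derivative of the objective in $\pi(a)$ is $T\|a\|^2_{M_\pi^{-1}}$. Hence, for $M_\pi\succ0$,

$$\pi\text{ is extended D-optimal}\iff u(\pi)=w(\pi). \tag{2}$$

Let $w_G=\inf_\pi w(\pi)$, and define $\mathrm{eff}(\pi)=w_G/w(\pi)$. When $V=0$, the Kiefer–Wolfowitz theorem states that $w_D=w_G=d$.

In the notation of Vijayan et al. (2026), $w_D=(1-\alpha)g(\tilde\pi^\star_l)$. Their Lemma 4.4 states that

$$w_D\le d_{\rm eff}:=\min\Big\{\sum_{i=1}^d\Big(1+\frac{\lambda_i(V)}{T\max_a\|a\|^2}\Big)^{-1},\ T\max_a\|a\|^2_{V^{-1}}\Big\},$$

where the maxima run over all arms. For fixed $\alpha$, the number of samples needed to reach a given variance is proportional to the width. Efficiency is therefore a ratio of phase lengths, before rounding.

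## 4 Efficiency of the Extended D-optimal Design

### 4.1 Efficiency bounds

Our main tool is a trace inequality for three matrices. Its proof is in Appendix A.1.

**Lemma 4.1.** *Let $V,X,Y$ be positive semidefinite $d\times d$ matrices such that $M=V+X$ and $N=V+Y$ are invertible. Let $A,B,C,D\ge0$ satisfy*

$$A\le2\sqrt B+D,\qquad \sqrt A\le1+\sqrt{C+D}.$$

*Then*

$$\mathrm{Tr}\big(N^{-1}(X+CV)\big)\ \ge\ A\,\mathrm{Tr}(M^{-1}X)-B\,\mathrm{Tr}(M^{-1}Y)-Dd .$$

Take $X=X_{\pi_D}$, $Y=X_\sigma$ and $(A,B,C,D)=(1,\frac14,0,0)$. Then (1) and (2) give $w(\sigma)\ge\frac34w_D$ for every design $\sigma$. Our main theorem refines this in three ways.

**Theorem 4.2 (Kiefer–Wolfowitz with offline data).** *The extended D-optimal design satisfies:*

*(a)* $\ \mathrm{eff}(\pi_D)\ge\dfrac34+\dfrac{w_D}{4d}$.

*(b)* $\ \mathrm{eff}(\pi_D)\ge\dfrac{2}{1+\sqrt{1+w_D}}$.

*(c) If $\mathrm{supp}(\pi_{\rm off})\subseteq\mathcal B$, then*

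$$\mathrm{eff}(\pi_D)\ge\rho(\alpha):=\max_{1\le z\le\sqrt2}\ \frac{z^2-z^4/4}{1+\frac{\alpha}{1-\alpha}(z-1)^2}.$$

The proof is in Appendix A.2. When $V=0$, we have $w_D=d$ by (2), so part (a) recovers the classical theorem. Part (b) shows that the equivalence also returns asymptotically when the offline data are abundant and well explored, that is, when $d_{\rm eff}\to0$.

The function $\rho$ is nonincreasing, with $\rho(0)=1$. The choice $z=1$ gives $\rho\ge3/4$. As $\alpha\to1$, the maximizing $z$ must tend to $1$, so $\rho(\alpha)\to3/4$. For example, $\rho(0.1)\approx0.982$, $\rho(0.5)\approx0.897$ and $\rho(0.9)\approx0.783$.

Parts (a) and (b) cannot be improved, even with few arms.

**Proposition 4.3.** *The following hold with $|\mathcal B|\le3d$.*

*(i) For every rational $b\in(0,1)$, there is an instance with $w_D=bd$ and $\mathrm{eff}(\pi_D)=(3+b)/4$.*

*(ii) For every $0<W\le(1+\sqrt5)/2$, there are instances with $w_D=W$ and $\mathrm{eff}(\pi_D)\to2/(1+\sqrt{1+W})$ as $d\to\infty$.*

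*(iii) For every integer $k\ge1$, there are instances with $\dim\ker V=k$, $w_D=2k$ and $\mathrm{eff}(\pi_D)\to3/4$ as $d\to\infty$.*

The proof is in Appendix A.3, and Table 1 summarizes the result. One unexplored direction already suffices for the full loss. On that instance $w_D=2$ while $d_{\rm eff}\ge2d/3$, so the effective dimension can exceed the best width by a factor of order $d$.

| Offline regime | Width $w_D$ | Worst-case efficiency |
|---|---|---|
| Well-explored | at most $1$ | $2/(1+\sqrt{1+w_D})$ |
| Moderately explored | $2k$, with $d\to\infty$ | $3/4$ |
| Under-explored | $bd$ | $(3+b)/4$ |

*Table 1: Sharp efficiency bounds in three offline regimes.*

### 4.2 Lower bound for all design criteria

A *criterion* is an upper semicontinuous function $\Phi$ from the positive semidefinite matrices to $[-\infty,\infty)$. A design is *$\Phi$-optimal* if it maximizes $\Phi(M_\pi)$ over $\Delta(\mathcal B)$.

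We assume no concavity, monotonicity or invariance. The criterion may depend on $d$, $\alpha$ and the offline design, but it sees the live arms only through $M_\pi$. This covers A-, D- and E-optimality, and the determinant with any reweighting of the offline Gram matrix.

**Theorem 4.4 (Optimality of the determinant).** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there are a dimension $d$ and an offline design $\pi_{\rm off}$ with the following property. For every criterion $\Phi$, there are a finite set $\mathcal B\supseteq\mathrm{supp}(\pi_{\rm off})$ and a $\Phi$-optimal design $\pi$ on $\mathcal B$ such that*

$$\mathrm{eff}(\pi)\le\rho(\alpha)+\varepsilon .$$

The proof is in Appendix A.4. Together with Theorem 4.2, it answers both questions of the introduction.

**Corollary 4.5.** *Over instances with offline fraction $\alpha$ whose offline arms are live, the infimum of $\mathrm{eff}(\pi_D)$ is $\rho(\alpha)$. Over all instances it is $3/4$. In both cases, no choice of criteria guarantees more for all of its optimal designs.*

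**Remark 4.6.** The function $w(\pi)$ is convex and can be minimized directly, using the arm set inside the objective. Corollary 4.5 says that doing so saves at most a quarter of the samples of a phase. It also says that no change of criterion reduces this worst-case gap.

## 5 Consequences for Exploration

### 5.1 Compensating for the loss with more data

Offline and online samples have different costs, since only the latter incur regret. Let $v_D(V,T)=w_D/T$ and $v_G(V,T)=w_G/T$ denote the maximum variances. We give the D-optimal design $r$ times the offline data and $s$ times the online budget of its competitor.

**Theorem 5.1.** *For all $r,s>0$,*

$$\inf_{d,\mathcal B,V,T}\ \frac{v_G(V,T)}{v_D(rV,sT)}=\begin{cases}r-\dfrac{r^2}{4s},& r\le2s,\\[2mm] s,& r\ge2s.\end{cases}$$

The proof is in Appendix B.1. The D-optimal design matches every competitor on every instance exactly when the right side is at least $1$. For $1<r\le2$, this means

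$$s\ge\frac{r^2}{4(r-1)}.$$

Thus $(r,s)=(2,1)$ and $(r,s)=(\frac43,\frac43)$ both suffice, while no finite $s$ suffices for $r=1$.

OOPE draws offline and online samples in proportion, which is the case $r=s$. Suppose instead that a phase fixes its offline data and raises its online budget until a target variance is reached. The D-optimal design can then need arbitrarily many times more online samples than the G-optimal one.

### 5.2 Adaptive procedures

The constant $3/4$ persists against adaptive sampling and arbitrary estimators.

**Proposition 5.2.** *Let the noise be standard Gaussian and let $\delta\in(0,1/2)$. Suppose that a possibly adaptive procedure uses the offline data and $T$ pulls from $\mathcal B$ to output estimates with*

$$\mathbb P_\theta\big(|\hat\mu_a-\langle a,\theta\rangle|>\epsilon\big)\le\delta\quad\text{for all }\theta\in\mathbb R^d,\ a\in\mathcal B .$$

*Then*

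$$\epsilon\ge\sqrt{\frac{3w_D}{4T}}\left(\sqrt{1+2\log\frac1{2\delta}}-1\right).$$

Least squares with $\lceil T\pi_D(a)\rceil$ pulls of each arm achieves $\epsilon=\sqrt{2w_D\log(2/\delta)/T}$. Up to this rounding, its accuracy is within a factor $2/\sqrt3\approx1.155$ of optimal on every instance as $\delta\to0$.

The proof, in Appendix B.2, is a change of measure around the expected design at $\theta=0$. The same design appears in a lower bound of Chandak et al. (2026b) for the unit ball, stated up to constants.

### 5.3 Frank–Wolfe iterates and integer designs

The slack tracked by the Frank–Wolfe routine of Vijayan et al. (2026) equals $(w(\pi)-u(\pi))/d$. We call a list $a_1,\dots,a_T\in\mathcal B$ *exchange-stable* if $\det(V+\sum_ta_ta_t^\top)$ is positive and cannot be increased by replacing one entry. Repetitions are allowed.

**Proposition 5.3.**

*(i) Every design with $M_\pi\succ0$ satisfies $w(\pi)\le\frac43\big(w_G+d\cdot\mathrm{slack}(\pi)\big)$.*

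*(ii) The empirical distribution $\pi$ of an exchange-stable list satisfies $\mathrm{eff}(\pi)\ge\frac34-\frac{2w_G}{T}$.*

The proof is in Appendix B.3.

**Remark 5.4 (Gaussian processes).** A Gaussian process on a finite set, observed with unit-variance Gaussian noise, is the case $V=I$ with the kernel's feature vectors as arms. Then $\frac12\log\det M_\pi$ is the information gain and $\|a\|^2_{M_\pi^{-1}}$ is the posterior variance. For every kernel, the fractional allocation with the largest information gain therefore has maximum posterior variance at most $4/3$ of the minimum possible.

## 6 Conclusion and Future Work

Offline data break the equivalence of D- and G-optimality by a factor of at most $4/3$. We determined the exact worst-case factor for every offline fraction, and showed that no other function of the Gram matrices improves on the determinant. This justifies the exploration objective of OOPE on every instance.

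**Future Work.** We compared designs within one phase. It is open whether the constant $3/4$ survives when the budget is spent in several batches, each D-optimal given all earlier ones. It would also be useful to characterize the arm sets on which the equivalence stays exact for every offline design.

## References

- R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- K. Chaloner and I. Verdinelli. Bayesian experimental design: a review. *Statistical Science*, 1995.
- K. Chandak, T. Kitamura and X. Tan. Offline-to-online learning in linear bandits. arXiv:2606.04305, 2026a.
- K. Chandak, V. Tkachuk, X. Tan and C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026b.
- W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: adaptive learning under distribution mismatch. arXiv:2405.02594, 2024.
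- J. Correa, A. Schulz and N. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, 2008.
- P. Covey-Crump and S. Silvey. Optimal regression designs with previous observations. *Biometrika*, 1970.
- V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, 1974.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- A. Kleywegt, J. Milz, M. Singh and W. Xie. Optimal spectral design with prior information. arXiv:2605.27837, 2026.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 1998.
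- T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.
- P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. *AISTATS*, 2012.
- S. Vijayan, A. Suggala, K. Shanmugam and S. Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. *TMLR*, 2026. arXiv:2508.08420.

## A Proof of results in Section 4

### A.1 Proof of Lemma 4.1

**Step 1: Reduction to scalars.** All the traces are unchanged when the same invertible congruence is applied to $V$, $X$ and $Y$. We may therefore assume that $M=I$ and $X=\mathrm{diag}(x_i)$. Then $V=\mathrm{diag}(1-x_i)$ and $x_i\in[0,1]$.

Put $y_i=Y_{ii}\ge0$ and $n_i=N_{ii}=1-x_i+y_i>0$. Then

$$\sum_ix_i=\mathrm{Tr}(M^{-1}X),\qquad\sum_iy_i=\mathrm{Tr}(M^{-1}Y).$$

Cauchy–Schwarz gives $(N^{-1})_{ii}\ge1/n_i$. Since $X+CV$ is diagonal with nonnegative entries,

$$\mathrm{Tr}\big(N^{-1}(X+CV)\big)\ge\sum_i\frac{x_i+C(1-x_i)}{n_i}. \tag{3}$$

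**Step 2: The scalar inequality.** Fix $n>0$. For $x\in[\max(0,1-n),1]$, let $y=n-1+x$ and

$$F(x)=\frac{x+C(1-x)}n-Ax+By+D .$$

We show that $F\ge0$. Since $F$ is affine in $x$, it suffices to check the endpoints.

- At $x=1$, we have $F=1/n+Bn-A+D\ge2\sqrt B-A+D\ge0$.
- At $x=0$, which is an endpoint when $n\ge1$, every term is nonnegative.
- At $x=1-n$, which is an endpoint when $n<1$, we have $y=0$. Put $\gamma=1+\sqrt{C+D}$, so that $A\le\gamma^2$. Then
$$F\ge\frac{1-n}n+(\gamma-1)^2-\gamma^2(1-n)=\frac1n+\gamma^2n-2\gamma\ge0 .$$

Summing over $i$ and using (3) proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Let $\sigma$ be any design with $M_\sigma\succ0$. Set $X=X_{\pi_D}$ and $Y=X_\sigma$. By (1) and (2),

$$\mathrm{Tr}(M^{-1}X)=w_D,\qquad\mathrm{Tr}(M^{-1}Y)\le w_D,\qquad\mathrm{Tr}(N^{-1}X)\le w(\sigma).$$

In each part we bound $w(\sigma)$ from below and then take the infimum over $\sigma$.

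**Part (a).** Let $b=w_D/d$, and apply Lemma 4.1 with

$$(A,B,C,D)=\big((1+\tfrac b2)^2,\ \tfrac14(1+b)^2,\ 0,\ \tfrac14b^2\big).$$

Both conditions hold with equality. We obtain

$$w(\sigma)\ge\frac{3+2b}4\,w_D-\frac{b^2d}4=\frac{3+b}4\,w_D .$$

**Part (b).** Use the numbers $x_i,y_i,n_i$ of Appendix A.1. Let $J=\{i:y_i>x_i\}$ and $S=\sum_{i\in J}(y_i-x_i)$. Then $n_i\le1$ outside $J$, and $n_i\le1+S$ on $J$. Also,

$$\sum_{i\in J}x_i=\sum_{i\in J}y_i-S\le w_D-S.$$

By (3) with $C=0$,

$$w_D-w(\sigma)\le\sum_ix_i\Big(1-\frac1{n_i}\Big)\le\frac{(w_D-S)S}{1+S}=2+w_D-(1+S)-\frac{1+w_D}{1+S}.$$

The AM–GM inequality now gives

$$w(\sigma)\ge2\big(\sqrt{1+w_D}-1\big)=\frac{2w_D}{1+\sqrt{1+w_D}} .$$

**Part (c).** The offline arms are live, so

$$\mathrm{Tr}(N^{-1}V)\le\frac{T_{\rm off}}Tw(\sigma)=\frac\alpha{1-\alpha}w(\sigma).$$

For $z\in[1,\sqrt2]$, apply Lemma 4.1 with $(A,B,C,D)=(z^2,\ z^4/4,\ (z-1)^2,\ 0)$. This gives

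$$\Big(1+\frac\alpha{1-\alpha}(z-1)^2\Big)w(\sigma)\ge\Big(z^2-\frac{z^4}4\Big)w_D .$$

Maximizing over $z$ completes the proof. ∎

### A.3 Proof of Proposition 4.3

**Step 1: A family of instances.** Let $d=k+m$. Let $P$ and $Q$ be the projections onto the first $k$ and the last $m$ coordinates. For $p\in(0,1]$ and $q\in(0,1)$, put

$$V=(1-p)P+(1-q)Q,\qquad W=kp+mq .$$

Take a Sylvester–Hadamard matrix of order $n\in[d,2d)$ and keep its first $d$ columns. The resulting rows $h_1,\dots,h_n\in\{\pm1\}^d$ satisfy $\frac1n\sum_jh_jh_j^\top=I$. Let $\mathcal B$ consist of

- the *mixed* arms $(\sqrt p\,P+\sqrt q\,Q)h_j$ for $j\le n$;
- the *pure* arms $\sqrt W e_i$ for $i\le k$.

Every arm has squared norm $W$. With budget $T=1$, the uniform design on the mixed arms gives $M_\pi=I$. By (2), it is extended D-optimal and $w_D=W$.

Now spread a budget $t$ uniformly over the pure arms. The Gram matrix is $(1-p+tW/k)P+(1-q)Q$. If $tW\ge kp$, its eigenvalue on the range of $P$ is the larger one. The largest variance is then attained by the mixed arms, and it equals

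$$\frac{kp}{1-p+tW/k}+\frac{mq}{1-q}. \tag{4}$$

In particular, (4) with $t=1$ is an upper bound on $w_G$.

**Step 2: Choice of parameters.**

(i) Take $p=1$, $q=b/(2+b)$ and $k/d=b(1+b)/2$. Then $m/d=(1-b)(2+b)/2$ and $W=bd$. At $t=1$, expression (4) equals

$$\frac W4\big[(1+b)^2+(1-b)(2+b)\big]=\frac{3+b}4\,W .$$

(ii) Let $z=\sqrt{1+W}$. Take $k=1$, $p=z^2-z$ and $q=(z-1)/m$. The restriction on $W$ ensures $p\le1$. Since $1-p+W=z$, expression (4) at $t=1$ tends to $2(z-1)=2W/(1+z)$ as $m\to\infty$.

(iii) Take $p=1$ and $q=k/m$ with $m>k$. Then $W=2k$, and (4) at $t=1$ tends to $3k/2$.

In each case, Theorem 4.2 supplies the reverse inequality. ∎

### A.4 Proof of Theorem 4.4

**Step 1: Constants.** Normalize $T=1$, and let $\kappa=(1-\alpha)/\alpha=1/T_{\rm off}$. For $z\in[1,\sqrt2]$, define

$$c=\frac{z^3}2-\frac{z^4}4,\qquad R=z-c .$$

We have $2c/z=z^2(2-z)/2\le z/2<1$ and $R-z^2/2=z(1-z/2)(1-z^2/2)\ge0$. Hence

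$$0<2c\le z,\qquad z^2/2\le R\le z. \tag{5}$$

The function $z\mapsto\frac{2(z-1)R}{z(2-z^2)}$ is continuous on $[1,\sqrt2)$. It vanishes at $1$ and tends to infinity at $\sqrt2$. Fix $z\in(1,\sqrt2)$ at which it equals $\kappa$. Then

$$R\Big(1+\frac{(z-1)^2}\kappa\Big)=R+\frac{z(z-1)(2-z^2)}2=z^2-\frac{z^4}4,$$

so $R\le\rho(\alpha)$.

**Step 2: The offline design.** For a large integer $k$, set

$$W=\frac{2k}{z^2},\qquad m=\Big\lfloor\frac{z(W-k)}{z-1}\Big\rfloor,\qquad d=k+m .$$

Since $W-k=W(2-z^2)/2$, we have $m\ge1$ for large $k$. Define $P$ and $Q$ as in Appendix A.3. Let $\pi_{\rm off}$ be uniform on the arms $\sqrt{\kappa m/z}\,e_j$ with $j>k$. Then $V=Q/z$.

The choice of $z$ and the two inequalities defining the floor give

$$\kappa m\le RW,\qquad\mathrm{Tr}\,V+W=\frac mz+W\le d+1. \tag{6}$$

None of these objects depends on $\Phi$.

**Step 3: The criterion's preferred matrix.** Let $Z$ maximize $\Phi(V+Z)$ over the compact set

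$$\mathcal K=\{Z\succeq0:\mathrm{Tr}\,Z\le W\}.$$

A maximizer exists by upper semicontinuity. Put $s=\mathrm{Tr}(PZ)/k$.

We claim that $Z=\sum_a\pi(a)aa^\top$ for a finitely supported probability distribution $\pi$ whose support points all satisfy

$$\|Pa\|^2=sk,\qquad\|Qa\|^2=\mathrm{Tr}(QZ)\le W-sk. \tag{7}$$

The argument is the standard rank bound for extreme points (Pataki, 1998). Consider the compact convex set

$$\{U\succeq0:\mathrm{Tr}(PU)=\mathrm{Tr}(PZ),\ \mathrm{Tr}(QU)=\mathrm{Tr}(QZ)\}.$$

Suppose that $U$ in this set has rank at least two. The symmetric matrices with range inside $\mathrm{range}(U)$ form a space of dimension at least three. This space contains some $E\ne0$ with $\mathrm{Tr}(PE)=\mathrm{Tr}(QE)=0$. For small $\eta>0$, both $U\pm\eta E$ lie in the set, so $U$ is not extreme.

Thus all extreme points have rank at most one. The matrix $Z$ is a finite convex combination of extreme points, which proves the claim.

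**Step 4: The arm set.** Let $\mathcal B$ consist of

- the support of $\pi$;
- the offline arms;
- the pure arms $\sqrt We_i$ for $i\le k$;
- an eigenvector $a_0$ for the smallest eigenvalue of $V+Z$, scaled so that $\|a_0\|^2=W$.

By (5)–(7), every arm has squared norm at most $W$. Hence $X_\sigma\in\mathcal K$ for every $\sigma\in\Delta(\mathcal B)$. Since $X_\pi=Z$, the design $\pi$ is $\Phi$-optimal on $\mathcal B$.

The smallest eigenvalue of $V+Z$ is at most $\mathrm{Tr}(P(V+Z))/k=s$. By (6), it is also at most $\mathrm{Tr}(V+Z)/d\le1+1/d$. Writing $t=\min(1,s)$ and evaluating the variance at $a_0$, we get

$$w(\pi)\ge\frac W{(1+1/d)\,t}. \tag{8}$$

If $t=0$, both sides are infinite.

**Step 5: A better design.** Let $\sigma$ put mass $1/k$ on $a_0$ and spread the rest uniformly over the pure arms. Since $M_\sigma\succeq a_0a_0^\top/k$, the variance of $a_0$ is at most $k=Wz^2/2\le RW$.

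We also have $M_\sigma\succeq(1-1/k)N$, where $N=(W/k)P+V$ and $N^{-1}=\frac{z^2}2P+zQ$. The values of $\|a\|^2_{N^{-1}}$ for the remaining arms are as follows.

- For a pure arm, it is $k\le RW$.
- For an offline arm, it is $\kappa m\le RW$.
- For an arm in the support of $\pi$, (7) bounds it by $\frac{z^2}2sk+z(W-sk)=W(z-cs)$.

Since $R=z-c$, these bounds give

$$w_G\le w(\sigma)\le\frac{W(z-ct)}{1-1/k}.$$

By (5), the function $t\mapsto t(z-ct)$ is nondecreasing on $[0,1]$. Combining this with (8),

$$\mathrm{eff}(\pi)\le\frac{1+1/d}{1-1/k}\,t(z-ct)\le\frac{1+1/k}{1-1/k}\,R .$$

For $k$ large enough, independently of $\Phi$, this is at most $\rho(\alpha)+\varepsilon$. ∎

## B Proof of results in Section 5

### B.1 Proof of Theorem 5.1

**Step 1: The guarantee.** Let $\pi$ be extended D-optimal for $(rV,sT)$, and put $v=v_D(rV,sT)$. Let $\sigma$ be any design with $M_\sigma\succ0$. Here $X_\pi$, $X_\sigma$, $M_\sigma$ and $w(\sigma)$ refer to $(V,T)$.

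Apply Lemma 4.1 with $rV$ in place of $V$, with $X=sX_\pi$ and with $Y=rX_\sigma$. Then $N=rM_\sigma$. By (1) and (2),

$$\mathrm{Tr}(M^{-1}X)=sTv,\qquad\mathrm{Tr}(M^{-1}Y)\le rTv,\qquad\mathrm{Tr}(N^{-1}X)\le\frac sr\,w(\sigma).$$

For $c\in[0,1]$, the choice $(A,B,C,D)=(c,c^2/4,0,0)$ is admissible and gives

$$\frac{w(\sigma)}T\ge\Big(cr-\frac{c^2r^2}{4s}\Big)v .$$

Taking $c=\min(1,2s/r)$ shows that the infimum is at least the stated value.

**Step 2: Sharpness.** If $r\ge2s$, take $V=0$. By the Kiefer–Wolfowitz theorem, the ratio equals $s$.

If $r<2s$, put $t=r/s$ and $W=2/t>1$. Use the family of Appendix A.3 with $k=p=1$, $q=(W-1)/m$ and $m$ large, and let $T=t$. Multiplying both $V$ and the budget by $r$ divides all variances by $r$, so

$$v_D(rV,sT)=\frac{v_D(V,1)}r=\frac Wr .$$

Since $tW=2$, expression (4) applies and gives

$$v_G(V,T)\le\frac12+\frac{W-1}{1-q}\ \longrightarrow\ W-\frac12\qquad(m\to\infty).$$

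The infimum is therefore at most $r\big(1-\frac1{2W}\big)=r-\frac{r^2}{4s}$. ∎

### B.2 Proof of Proposition 5.2

Let $G=\sum_ta_ta_t^\top$ and $S=\sum_ty_ta_t$, where $y_t$ is the observed reward and the sums run over all offline and online rounds. Let $\sigma(a)$ be the expected fraction of online pulls of $a$ under $\theta=0$. Then

$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp\Big(\langle\theta,S\rangle-\tfrac12\|\theta\|_G^2\Big),\qquad\mathbb E_0G=M_\sigma,\qquad\mathbb E_0\langle\theta,S\rangle^2=\|\theta\|^2_{M_\sigma}.$$

The last identity holds because $S$ is a martingale sum under $\mathbb P_0$.

Take any $a\in\mathcal B$ and any $\theta$ with $\langle a,\theta\rangle>\epsilon$, and put $\zeta=\|\theta\|_{M_\sigma}$. The accuracy guarantee, Jensen's inequality and Cauchy–Schwarz give

$$2\delta\ge\mathbb P_\theta(\hat\mu_a\le0)+\mathbb P_{-\theta}(\hat\mu_a>0)\ge\mathbb E_0\exp\Big(-|\langle\theta,S\rangle|-\tfrac12\|\theta\|_G^2\Big)\ge e^{-\zeta-\zeta^2/2}.$$

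Hence $\zeta\ge\zeta_0:=\sqrt{1+2\log(1/(2\delta))}-1>0$.

This forces $M_\sigma\succ0$. Indeed, a nonzero vector in $\ker M_\sigma$ is orthogonal to $\mathrm{range}(V)$. By Assumption 3.1, it is not orthogonal to some live arm, so a multiple of it would be an admissible $\theta$ with $\zeta=0$.

Now let $a$ attain $w(\sigma)$. Take $\theta$ proportional to $M_\sigma^{-1}a$, and let $\langle a,\theta\rangle$ decrease to $\epsilon$. Then $\zeta\to\epsilon/\|a\|_{M_\sigma^{-1}}$, so $\epsilon\ge\zeta_0\sqrt{w(\sigma)/T}$. By Theorem 4.2, $w(\sigma)\ge\frac34w_D$. ∎

### B.3 Proof of Proposition 5.3

Write $w=w(\pi)$ and $u=u(\pi)$. Apply Lemma 4.1 with $X=X_\pi$, $Y=X_\sigma$ and $(A,B,C,D)=(1,\frac14,0,0)$. Using (1) and taking the infimum over $\sigma$ gives

$$w_G\ge u-\frac w4=\frac34w-(w-u). \tag{9}$$

This proves (i).

For (ii), we first show that $u\le2w_G$. For any $\sigma$ with $M_\sigma\succ0$, put $L=V+X_\pi+X_\sigma$. Since $L\succeq M_\pi$ and $L\succeq M_\sigma$,

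$$u=d-\mathrm{Tr}(M_\pi^{-1}V)\le d-\mathrm{Tr}(L^{-1}V)=\mathrm{Tr}\big(L^{-1}(X_\pi+X_\sigma)\big)\le2w(\sigma).$$

Next we use the standard exchange identity (Fedorov, 1972; Madan et al., 2019). With $M=M_\pi$,

$$\frac{\det(M-a_ta_t^\top+aa^\top)}{\det M}=\big(1-\|a_t\|^2_{M^{-1}}\big)\big(1+\|a\|^2_{M^{-1}}\big)+\big(a^\top M^{-1}a_t\big)^2 .$$

By stability, the left side is at most $1$. Choose $a$ with the largest variance $v=w/T$. Then $\|a_t\|^2_{M^{-1}}\ge v/(1+v)$ for every $t$. Summing over $t$ gives $u\ge Tv/(1+v)$, and so

$$\frac uw\ge1-\frac v{1+v}\ge1-\frac uT\ge1-\frac{2w_G}T .$$

Dividing (9) by $w$ proves (ii). ∎
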